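# Reward Decomposition with Several Rewards per Option: Tight Bounds for Local Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward decomposition solves sub-tasks separately and combines them by a rule that reads their values at the current state. For $n$ collectible rewards in a deterministic MDP, Zahavy, Hasidim, Kaplan and Mansour showed that no such local policy guarantees more than an $O(n^{-1/2})$ fraction of the optimal return when each sub-task holds one reward. We determine how far this can be improved by giving each sub-task up to $r$ rewards. For every $2\le r\le n^{1/3}$, the best possible fraction is $(r/n^2)^{1/5}$, up to a factor $n^{o(1)}$. Thus pairs already achieve $n^{-2/5}$, and no decomposition into sub-tasks with polynomially many states has a better exponent. We also find the optimal guarantees for deterministic policies and for overlapping sub-tasks.

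## 1 Introduction

A large job is often divided among specialists, whose reports are then combined by someone who never sees the details. The size of the pieces matters. Small pieces are easy to handle, but the reports on them say little about how the pieces fit together.

In Reinforcement Learning (RL), this division of labor is modeled by options (Sutton et al., 1999). In reward decomposition (Humphrys, 1996; van Seijen et al., 2017), the reward is written as a sum, an option is trained for each summand, and a fixed rule selects among the options according to their values.

Zahavy et al. (2018; 2020) analyzed such rules in deterministic MDPs with $n$ collectible rewards, where the task is a Reward Discounted Traveling Salesman Problem (RD-TSP). A planner that knows all the distances obtains a constant fraction of the optimal return OPT in polynomial time (Blum et al., 2007). A **local** policy sees only the option values at the states it visits. Zahavy et al. proved that the best deterministic local guarantee is $\Theta(\mathrm{OPT}/n)$ and that no stochastic guarantee exceeds $O(\mathrm{OPT}/\sqrt n)$. Their best policy obtains $\Omega(\mathrm{OPT}/(n^{2/3}\log^2 n))$.

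These results concern the finest decomposition, with one reward per option. A designer can afford a coarser one, since a sub-task with $r$ rewards has only $2^r$ states per location. We ask how much can be gained in this way.

**Our results:** The designer splits the rewards into groups of size at most $r$, possibly at random, before seeing the instance. Our main result is that for $2\le r\le n^{1/3}$ no local policy guarantees more than
$$O\big((r/n^2)^{1/5}\log n\big)\cdot\mathrm{OPT}.$$
We match this bound, up to a factor $2^{O(\sqrt{\log n})}$, with a polynomial-time policy. In particular, grouping the rewards into random pairs breaks the $n^{-1/2}$ barrier.

The table lists the optimal fractions of OPT. The stochastic entries are tight up to $n^{o(1)}$.

| Sub-tasks | Policy | Optimal fraction | Theorems |
|---|---|---|---|
| Disjoint, size at most $r$ | deterministic | $\Theta(r/n)$ | 1, 2 |
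| Disjoint, size at most $r$, where $2\le r\le n^{1/3}$ | stochastic | $(r/n^2)^{1/5}$ | 3, 5 |
| Overlapping, covering $\alpha n^2\ge\sqrt n$ pairs | stochastic | $\alpha^{1/3}$ | 6 |

For disjoint groups larger than $n^{1/3}$ we prove an impossibility result (Theorem 4), but we do not determine the exact exponent.

## 2 Problem formulation

**Definition 1 (RD-TSP).** An instance is a metric $d$ on a start state $s_0$ and $n$ labeled rewards, together with a discount factor $\gamma\in(0,1)$. A reward first reached after traveling distance $y$ is worth $\gamma^y$. OPT is the largest total worth of a walk from $s_0$.

**Definition 2 ($r$-decomposition).** An $r$-decomposition is a partition of the labels into *groups* of size at most $r$. The sub-task of a group $G$ has states $(x,S)$, where $x$ is a location and $S\subseteq G$ is the set of rewards still available. Its optimal value function is denoted by $V_S(x)$.

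**Definition 3 (Local policy).** An $r$-local policy first chooses an $r$-decomposition, knowing only $n$ and $\gamma$. At each location $x$ that it visits, it observes the values $V_S(x)$ for all subsets $S$ of all groups. Using these values and its history, it selects the reward to move to next. A stochastic policy may randomize all its choices, including the decomposition. The instance is fixed in advance, and ALG denotes the expected return.

For $r=1$ this is the model of Zahavy et al. For larger $r$, note that
$$V_{\{i\}}(x)=\gamma^{d(x,i)},\qquad V_{\{i,j\}}(x)=\max\{V_{\{i\}}(x),V_{\{j\}}(x)\}\,\big(1+\gamma^{d(i,j)}\big).$$
Conversely, $V_S(x)$ is determined by the distances within $S\cup\{x\}$. So an $r$-local policy knows exactly **the distances inside each group and the distances from each visited location**. We allow moves to collected rewards. Such moves can always be simulated from memory and shortcut.

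We measure length in units of $\log_{1/\gamma}2$, so that $\gamma=1/2$. Logarithms have base 2, and $n$ exceeds an absolute constant. We write $a\gtrsim b$ for $a\ge b\cdot 2^{-O(\sqrt{\log n})}$. "With high probability" (w.h.p.) means with probability $1-O(n^{-5})$. For a set $Y$ of rewards, $B_Y(v,\delta)=\{y\in Y:d(v,y)\le\delta\}$.

## 3 Local heuristics

### 3.1 Greedy performance

The simplest rule runs the option of highest value (Humphrys, 1996; Barreto et al., 2017). Let Greedy use $\lceil n/r\rceil$ groups and follow the optimal tour of the group that maximizes $V_G(s_0)$.

**Theorem 1 (Greedy Performance).** On every instance, $\mathrm{Greedy}/\mathrm{OPT}\ge r/(2n)$.

*Proof.* The optimal walk earns at most $V_G(s_0)$ from group $G$. Hence $\mathrm{OPT}\le\lceil n/r\rceil\max_G V_G(s_0)$. ∎

### 3.2 Impossibility Results

In all our hard instances, each reward lies on a *site* and each site belongs to a *room*. For an integer $1\le t\le n$, two distinct rewards are at distance

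- $1/n$ if they share a site,
- $1/t$ if they are on different sites of one room,
- $\log n$ if they are in different rooms.

Every reward is at distance $\log n$ from $s_0$. This is an ultrametric. We multiply all returns by $n$, so that the first reward collected is worth 1. Three facts follow directly.

- **(R1)** Everything collected after leaving the first room is worth at most 1 in total.
- **(R2)** Each reward on the $i$th distinct site entered is worth at most $2^{-(i-1)/t}$.
- **(R3)** If $y$ rewards share a site, then $\mathrm{OPT}\ge y/2$. If they lie on $t$ sites of one room, then $\mathrm{OPT}\ge y/4$.

#### 3.2.1 Deterministic Local Policies

**Theorem 2 (Impossibility for Deterministic Policies).** For every deterministic $r$-local policy there is an instance with $\mathrm{ALG}/\mathrm{OPT}\le 6r/n$.

*Proof.* The policy uses $m\ge n/r$ groups. Start with every reward alone in its room, and let $v$ be the policy's first move. Now take one reward from each group that does not contain $v$, and put these on a common site in a new room. The initial observation is unchanged, so $\mathrm{ALG}\le2$ by (R1). By (R3), $\mathrm{OPT}\ge\max\{1,(m-1)/2\}\ge m/3$. ∎

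#### 3.2.2 Stochastic Local Policies

Zahavy et al. hide one cluster among isolated rewards. Against random groups this is not enough, because two members of a group that fall in the cluster give it away. Our instance places many clusters in a single room and surrounds them with lone rewards. Two further kinds of room imitate what a group can see of it.

**Theorem 3 (Impossibility for Stochastic Policies).** Let $2\le r\le n^{1/3}$. For every stochastic $r$-local policy there is an instance with
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}=O\Big(\Big(\frac r{n^2}\Big)^{1/5}\log n\Big).$$

The proof has four steps. We define a random instance, show that the policy rarely starts in the valuable room, bound what it collects in each kind of room, and combine the bounds.

*Proof.* **Step 1.** Set
$$\sigma=\tfrac14(n^2/r)^{1/5},\qquad t=\lceil (n/r^3)^{1/5}\rceil,\qquad \varepsilon=\sigma^2/n .$$
Since $r^3\le n$, we have $t\le 2(n/r^3)^{1/5}$. Substituting gives
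$$8tr\varepsilon\le1,\qquad \sigma\varepsilon\le t,\qquad t^2\le16\sigma,\qquad r\le4\sigma. \tag{1}$$
For large $n$ we also have $t\le\sigma$. Each reward chooses its site independently, as follows.

- **The vault** is one room. It has $t$ *rich* sites, each chosen with probability $\sigma/n$. It also has a *private* site for every reward, which that reward chooses with probability $\varepsilon$ and no other reward uses. The total probability of the vault is at most $2\varepsilon\le1/4$.
- **The halls** are $2r$ rooms with $g=\lceil n/r\rceil$ sites each. Their sites share probability $1/2$ equally.
- **The closets** are $z=\lceil n/t\rceil\ge 2r$ rooms with one site each. They share the remaining probability equally, so each has probability between $1/(4z)$ and $1/(2z)$.

By (R3), $\mathbb E\,\mathrm{OPT}\ge t\sigma/4$. Following Yao (1977), we fix the policy's random choices, including its decomposition. It suffices to prove that $\mathbb E\,\mathrm{ALG}=O(t\log n)$.

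**Step 2.** We show that the first reward $v$ visited by the policy lies in the vault with probability at most $65\varepsilon$.

The initial observation $\mathcal O$ records, for each group, which members share a room and which share a site. It determines $v$, the group $G$ of $v$, and the set $T$ of members of $G$ in the room of $v$. Let $j=|T|$. Call $T$ *plain* if it occupies $j$ or $j-1$ sites.

Condition on a value of $\mathcal O$ for which $T$ is plain, and on the sites of all rewards outside $T$. The sites of $T$ then have their original product law, restricted to the event that $T$ forms the observed pattern in one room not used by $G\setminus T$. At least $r$ halls and $z/2$ closets are unused by $G\setminus T$.

Let $p$ be the unconditional probability that $T$ forms this pattern in the vault, and $q$ the probability that it does so in an unused hall or closet. The conditional probability that $v$ is in the vault is at most $p/q$. Since $r^2\le g$, any $r$ or fewer independent uniform sites of a hall are distinct with probability at least $1/2$. There are three cases.

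*(a) $T$ occupies $j$ sites.* Then $p\le(2\varepsilon)^j$, and the halls give $q\ge \frac r2(4r)^{-j}$. So
$$p/q\le \tfrac2r(8r\varepsilon)^j\le16\varepsilon .$$

*(b) $T$ occupies $j-1$ sites and $j\ge3$.* In the vault, the two members that share a site must be on a rich site. Hence $p\le t(\sigma/n)^2(2\varepsilon)^{j-2}=\frac{t\varepsilon}n(2\varepsilon)^{j-2}$. The halls give $q\ge\frac r{2g}(4r)^{-j}$. Using $gr\le2n$ and (1),
$$p/q\le64\,t\varepsilon\,(8r\varepsilon)^{j-2}\le64\varepsilon\cdot 8tr\varepsilon\le64\varepsilon .$$

*(c) $T$ consists of two rewards on one site.* Then $p=t\varepsilon/n$, and the closets give $q\ge\frac z2(4z)^{-2}$. Using $zt\le2n$, we get $p/q\le64\varepsilon$.

If $v$ is in the vault and $T$ is not plain, then some group has three members on one rich site, or two members on each of two rich sites. By a union bound and (1), this has probability at most
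$$nr^2t\Big(\frac\sigma n\Big)^3+nr^3t^2\Big(\frac\sigma n\Big)^4=(tr\varepsilon)\frac{r\sigma}n+(tr\varepsilon)^2\frac rn\le\varepsilon .$$
This completes the step.

**Step 3.** By Chernoff bounds, w.h.p. every hall site holds $O(\log n)$ rewards, every closet holds $O(t+\log n)$, and every rich site holds at most $2\sigma$. In that case, by (R1) and (R2), a policy that starts in a hall or a closet earns $O(t\log n)$.

For the vault, let $K=\lceil t\log n\rceil$. By (R2), all sites after the first $K$ contribute at most 1, and the private sites contribute $O(t)$. We show that w.h.p. only $O(\log n)$ of the first $K$ sites are rich.

Call a reward *paired* if it shares its site with a member of its group. Let $Z_1$ be the number of rich sites that hold a paired reward. A union bound over $y$ rich sites and $y$ disjoint pairs, each inside a group, gives
$$\Pr[Z_1\ge y]\le t^y(nr)^y(\sigma/n)^{2y}=(tr\varepsilon)^y\le8^{-y}.$$
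So $Z_1=O(\log n)$ w.h.p.

Let $Z_2$ be the number of rich sites, among the first $K$ sites, that are first entered at an unpaired reward. Add to the history the identity of every visited site. Suppose the policy is about to move to an unpaired reward $u$ on an unvisited site. Both properties of $u$ are determined by the history.

Condition on the history and on the sites of all rewards other than $u$. If a rich site is possible for $u$, then so is its private site. Indeed, moving $u$ there changes no distance from $u$ to a member of its group or to a visited location. Therefore $u$ is on a rich site with conditional probability at most
$$\frac{t\sigma/n}{\varepsilon}=\frac t\sigma .$$
Thus $Z_2$ is stochastically dominated by a binomial variable with mean $Kt/\sigma$, which is $O(\log n)$ by (1). So $Z_2=O(\log n)$ w.h.p.

It follows that, outside an event of probability $O(n^{-5})$, a policy that starts in the vault earns at most $2\sigma(Z_1+Z_2)+O(t)=O(\sigma\log n)$.

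**Step 4.** The return never exceeds $n$. Steps 2 and 3, together with $\sigma\varepsilon\le t$, give
$$\mathbb E\,\mathrm{ALG}\le O(t\log n)+65\varepsilon\cdot O(\sigma\log n)+O(n^{-4})=O(t\log n).$$
Hence some instance has $\mathrm{ALG}/\mathrm{OPT}=O(\log n/\sigma)$. ∎

A simpler instance gives a bound for groups of any size. The proof is in Appendix A.

**Theorem 4 (Impossibility for Large Groups).** For all $r\le n$, every integer $J\ge1$ and every stochastic $r$-local policy, there is an instance with
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}= O(\log n)\cdot\max\big\{n^{-1/(J+1)},\,(r/n)^{J/(J+2)}\big\}.$$

If $n/r=n^\beta$ with $0<\beta\le1/2$, then $J=\lfloor1/\beta\rfloor-1$ gives $O((r/n)^{1-2\beta}\log n)$. So when there are few groups, randomization improves little on Greedy.

### 3.3 A multiscale walk

Our policies share two tools. The first is the reduction to a segment of unit length used by Zahavy et al.

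**Lemma 1.** Fix $\rho\ge1$ and a way of choosing the groups. Suppose a local procedure is given a set $X$ of rewards and an integer $k\ge\rho$, moves to a reward of $X$, and then travels distance $O(1)$. Suppose it visits $\gtrsim k/\rho$ distinct rewards in expectation whenever $X$ contains a set $P$ of $k$ rewards on a path of length at most 1. Then some local policy has $\mathrm{ALG}/\mathrm{OPT}\gtrsim1/\rho$.

*Proof.* Let $d_0$ be the distance from $s_0$ to the nearest reward, so $\mathrm{OPT}\ge2^{-d_0}$. Let $I=\lceil\log 2n\rceil$. Rewards collected at time $d_0+I$ or later are worth at most $\mathrm{OPT}/2$ in total. So for some $0\le i<I$, the number $k'$ of rewards that the optimal walk collects during $[d_0+i,d_0+i+1)$ satisfies $k'2^{-d_0-i}\ge\mathrm{OPT}/(2I)$.

The policy guesses $i$ and a power of two $k$ with $k\le k'<2k$. The guess is right with probability $\Omega(1/\log^2n)$. If $k<\rho$, it takes the nearest reward. Otherwise it runs the procedure on $X=\{v:d(s_0,v)\le d_0+i+1\}$. In both cases a right guess earns $\gtrsim2^{-d_0-i}k/\rho$. ∎

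Call $w\in Y$ *$(m,\theta)$-dense in $Y$* if $|B_Y(w,\delta)|\ge m\delta/\theta$ for all $0\le\delta\le\theta$. The covering argument behind the Hardy–Littlewood maximal inequality shows that short paths have many dense points.

**Lemma 2.** If $S$ lies on a path of length at most 1, then at least half of its points are $(|S|/6,1)$-dense in $S$.

*Proof.* Place $S$ in $[0,1]$ by arc length. Each point that is not dense is the center of an interval, of some radius $\delta\le1$, containing fewer than $|S|\delta/6$ points of $S$. A minimal subfamily of these intervals with the same union covers each point of $[-1,2]$ at most twice. Its radii therefore sum to at most 3, and it contains at most $|S|/2$ points of $S$. ∎

The second tool is a random walk that reaches each dense point from many starting points. It is a Metropolis walk run at all scales at once. Let $L=24(1+\log n)\ln n$ and $\ell=\lceil\sqrt{\log n}\,\rceil$.

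> **Algorithm 1: Walk$(Y,m,\theta)$**, for $0<m\le n$, started at a point of $Y$
>
> 1. Let $m'=m/L$. If $m'<4^\ell$, stop.
> 2. Let $J=\lfloor\log_4m'\rfloor$, and let $\delta_j=4^{-j}\theta/L$ for $0\le j\le J$.
> 3. Repeat, with $x$ the current point:
>    - Draw either "stop", with weight 1, or a scale $j$, with weight $4^j$.
>    - Stop if "stop" was drawn, or if $j$ has now been drawn more than $6\cdot4^j\ln n$ times.
>    - Move to a uniform point $y\in B_Y(x,2\delta_j)$.
>    - Stay at $y$ with probability $\min\{1,|B_Y(x,2\delta_j)|/|B_Y(y,2\delta_j)|\}$. Otherwise return to $x$.

**Lemma 3.** Walk$(Y,m,\theta)$ has length at most $\theta$ and visits at most $m+1$ points. Let $p(v,w)$ be the probability that it visits $w$ when started at $v$. If $w$ is $(\eta m,\theta)$-dense in $Y$, where $0<\eta\le1$, then
$$\sum_{v\in Y}p(v,w)\gtrsim\eta m .$$

*Proof.* If $m'<4^\ell$, then $p(w,w)=1\gtrsim m$. So assume $J\ge\ell$. The length is at most $\sum_j6\cdot4^j\ln n\cdot4\delta_j\le\theta$, and the number of iterations with a move is at most $8\cdot4^J\ln n\le m$.

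**Step 1.** First ignore the limit on the number of draws of each scale. The positions between iterations form a Markov chain. It stops with weight 1, and goes from $x$ to $y\ne x$ with the symmetric weight
$$q(x,y)=\sum_{j:\,d(x,y)\le2\delta_j}\frac{4^j}{\max\{|B_Y(x,2\delta_j)|,|B_Y(y,2\delta_j)|\}}.$$
Let $h(x)$ be the probability that this chain reaches $w$ from $x$, and let $H=\sum_xh(x)\ge1$. For $x\neq w$, conditioning on the first iteration gives $h(x)=\sum_yq(x,y)(h(y)-h(x))$. Multiply by $1-h(x)$, which vanishes at $w$, and sum over $x$. By symmetry,
$$\sum_{\{x,y\}}q(x,y)\,(h(x)-h(y))^2=\sum_xh(x)(1-h(x))\le H. \tag{2}$$

**Step 2.** Call $j$ *good* if $|B_Y(w,4\delta_j)|\le2^\ell|B_Y(w,\delta_j)|$. Any $\ell$ consecutive scales include a good one, since otherwise some ball would have more than $2^{\ell^2}\ge n$ points. List the good scales as $j_1>\dots>j_e$, and put $j_0=J+1$. Then $j_{i-1}-j_i\le\ell$ and $j_e<\ell$.

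Let $A_0=\{w\}$ and $A_i=B_Y(w,\delta_{j_i})$ for $i\ge1$. We have $|A_i|\ge\eta m'4^{-j_i}$, by density for $i\ge1$ and by the choice of $J$ for $i=0$. Let $a_i$ be the average of $h$ over $A_i$.

Take distinct $x\in A_{i-1}$ and $y\in A_i$. They are within $2\delta_{j_i}$ of each other, and their balls of that radius lie in $B_Y(w,4\delta_{j_i})$. So $q(x,y)\ge4^{j_i}/(2^\ell|A_i|)$. Jensen's inequality and (2) give
$$(a_{i-1}-a_i)^2\le\frac{1}{|A_{i-1}||A_i|}\sum_{x\in A_{i-1},\,y\in A_i}(h(x)-h(y))^2\le\frac{2H\,2^\ell}{4^{j_i}|A_{i-1}|}\le\frac{2\cdot8^\ell H}{\eta m'}.$$
Also $a_e^2\le a_e\le H/|A_e|\le4^\ell H/(\eta m')$. Since $a_0=1$, telescoping yields
$$1\le(J+2)\sqrt{2\cdot8^\ell H/(\eta m')},$$
and so $H\gtrsim\eta m$.

**Step 3.** Scale $j$ is drawn more than $u=6\cdot4^j\ln n$ times before "stop" with probability at most $(1-\frac1{4^j+1})^u\le n^{-3}$. Restoring the limits therefore leaves $\sum_vp(v,w)\ge H-(J+1)n^{-2}\ge H/2$. ∎

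### 3.4 Walks from marked rewards (MW)

By Lemmas 2 and 3, Walk$(X,k,1)$ from a uniform start visits $\gtrsim k^2/n$ rewards in expectation. This yields only the fraction $n^{-1/2-o(1)}$. To do better, MW marks the rewards that are close to a member of their own group. It runs one walk among the marked rewards, and a short walk around each marked reward that it reaches.

The groups are formed by assigning the labels to $n$ slots by a uniformly random bijection. There are $\lfloor n/r\rfloor$ groups of $r$ slots, and possibly one smaller group. Each full group has $\lfloor r/2\rfloor$ *tester* slots, and all other slots are *candidate* slots. So at least $n/4$ rewards are testers and at least $n/2$ are candidates.

> **Algorithm 2: MW**, given $X$ and $k\ge\rho=(n^2/r)^{1/5}$ as in Lemma 1
>
> 1. Let $c=k/\rho$, $\theta=1/c$ and $M=k\rho r/n$.
> 2. Mark a candidate $v\in X$ if its group has a tester in $B_X(v,2\theta)$. Let $U$ be the set of marked rewards.
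> 3. Move to a uniform $u\in U$. If $U$ is empty, take any reward of $X$ and stop.
> 4. Toss a fair coin.
>    - Heads: visit $\lceil c\rceil$ rewards of $B_X(u,2\theta)$, counting $u$, or all of them if there are fewer.
>    - Tails: run the *outer walk* Walk$(U,M,1)$. On its first visit to each point $v$, including $u$, run an independent *inner walk* Walk$(X,\rho,\theta)$ from $v$, and return to $v$.

**Theorem 5 (MW Performance).** For $2\le r\le n^{1/3}$ and every instance,
$$\frac{\mathrm{MW}}{\mathrm{OPT}}\ge\Big(\frac r{n^2}\Big)^{1/5}2^{-O(\sqrt{\log n})}.$$

We use the following inequality of Chatterjee (2007, Proposition 1.1). If $a_{ij}\in[0,1]$, $\pi$ is a uniform permutation and $Z=\sum_ia_{i\pi(i)}$, then $\Pr[|Z-\mathbb EZ|\ge u]\le2\exp(-u^2/(4\mathbb EZ+2u))$. Hence, for an absolute constant $C$,
$$|Z-\mathbb EZ|\le\tfrac12\mathbb EZ+C\log n\quad\text{with probability at least }1-n^{-10}. \tag{3}$$
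We apply (3) to $O(n^2)$ sums in total.

*Proof.* Since $r\le n^{1/3}$, we have $\rho\ge n^{1/3}$ and $\rho^2r\le n$. Thus $M\le c$. After reaching $u$, the policy travels at most 4 on heads and at most $1+2\theta(M+1)\le5$ on tails. By Lemma 1, it suffices to show that it visits $\gtrsim c$ rewards in expectation when $X$ contains $P$.

Apply Lemma 2 twice. There is a set $P_1$ of at least $k/2$ points that are $(k/6,1)$-dense in $P$, and a set $P_2\subseteq P_1$ of at least $k/4$ points that are $(k/12,1)$-dense in $P_1$. Every point of $P_1$ is $(\rho/6,\theta)$-dense in $X$.

Call $v\in X$ *near* if it is within $\theta$ of $P_1$. A near $v$ has $|B_X(v,2\theta)|\ge\rho/6$. Let $p(v,w)$ refer to the inner walk. For $w\in P_1$, Lemma 3 gives $\sum_vp(v,w)\gtrsim\rho$, and only points $v$ within $\theta$ of $w$ contribute to this sum.

**Step 1.** Reveal the contents of the tester slots. W.h.p. the following hold.

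(i) For every near $v$, at least $\Omega(\rho/\log n)$ groups have a tester in $B_X(v,2\theta)$.

(ii) For every $w\in P_2$, the sum of $p(v,w)$ over candidates $v$ is $\gtrsim\rho$.

(iii) For every $w\in P_2$ and $\delta\le1$, the ball $B_{P_1}(w,\delta)$ has at least $k\delta/48-C\log n$ candidates.

Items (ii) and (iii) are instances of (3). For (i), fix $\lceil\rho/6\rceil$ points of the ball. By (3), $\Omega(\rho)$ of them are testers. Also by (3), each group has $O(\log n)$ of them as testers, because the expected number is at most 1.

Fix an outcome satisfying (i)–(iii). From now on, probabilities are conditional on it. The candidates are assigned to their slots by a uniform bijection, so (3) applies to the number of marked rewards in any fixed set. By (i), every near candidate is marked with probability at least some $\mu=\Omega(\rho r/(n\log n))$, where $\mu\le1$.

**Step 2.** Call $v$ *crowded* if $|B_X(v,2\theta)|\ge c$. An uncrowded candidate is marked with probability at most $2cr/n$. So w.h.p. at most $3cr+C\log n$ marked rewards are uncrowded.

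Suppose $\mathbb E|U|\ge C'cr\log n$ for a large constant $C'$. By (3), w.h.p. $U$ is nonempty and at least half of it is crowded. Then heads collects at least $c$ rewards with constant probability, and we are done. Otherwise, (3) shows that w.h.p.
$$|U|=O(cr\log n). \tag{4}$$

**Step 3.** By (iii) and (3), w.h.p. every ball $B_X(w,\delta)$ with $w\in P_2$ and $\delta\le1$ contains at least $\mu k\delta/96-2C\log n$ marked rewards. Let $\mathcal G$ be the event that this and (4) both hold.

Assume $\mathcal G$, and let $v\in U$ be within $\theta$ of some $w\in P_2$. For $2\theta\le\delta\le1$, the ball of radius $\delta$ around $v$ contains the ball of radius $\delta/2$ around $w$. Hence
$$|B_U(v,\delta)|\ge\max\{1,\ \mu k\delta/192-2C\log n\}=\Omega(M\delta/\log^2n).$$
The final bound also holds for $\delta<2\theta$, since then $M\delta\le2$. So $v$ is $(\eta M,1)$-dense in $U$ for some $\eta=\Omega(1/\log^2n)$. By Lemma 3 and (4), the outer walk visits $v$ from its uniform start with probability
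$$\gtrsim\frac M{|U|}\gtrsim\frac M{cr}=\frac{\rho^2}n. \tag{5}$$

**Step 4.** Sample the inner walk of every candidate in $X$ in advance. Given $U$, the outer walk is independent of these samples.

Fix $w\in P_2$. Let $E_v$ be the event that candidate $v$ is marked and its inner walk visits $w$. By (ii),
$$\lambda:=\sum_v\Pr[E_v]\gtrsim\mu\rho\gtrsim\rho^2r/n .$$
If there are $n'$ candidates, then two distinct candidates occupy two given distinct slots with probability $\frac1{n'(n'-1)}\le\frac2{n'^2}$. So $\Pr[E_v\cap E_{v'}]\le2\Pr[E_v]\Pr[E_{v'}]$ for $v\ne v'$. The second moment method and $\rho^2r\le n$ give
$$\Pr\Big[\bigcup_vE_v\Big]\ge\frac{\lambda^2}{\lambda+2\lambda^2}\ge\frac{\min\{\lambda,1\}}3\gtrsim\frac{\rho^2r}n.$$
This is much larger than the failure probability of $\mathcal G$, so the same bound holds for $\mathcal G\cap\bigcup_vE_v$.

On that event, choose one $v$ for which $E_v$ holds. If the coin is tails and the outer walk visits $v$, then $w$ is collected. By (5),
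$$\Pr[w\text{ is collected}]\gtrsim\frac{\rho^2r}n\cdot\frac{\rho^2}n=\frac1\rho .$$
Summing over $P_2$ gives $\gtrsim k/\rho=c$ rewards in expectation. ∎

### 3.5 Overlapping sub-tasks

Theorem 3 uses the disjointness of the groups. Suppose instead that the designer keeps the $n$ single-reward options and adds any family of groups with $\sum_G\binom{|G|}2\le\alpha n^2$. We call this a policy with *budget* $\alpha$. The next theorem is proved in Appendix B.

**Theorem 6 (Overlapping Sub-tasks).** Let $n^{-3/2}\le\alpha\le1$. For every stochastic local policy with budget $\alpha$ there is an instance with $\mathrm{ALG}/\mathrm{OPT}\le16\alpha^{1/3}$. Conversely, some such policy, whose added groups are all pairs, has $\mathrm{ALG}/\mathrm{OPT}\gtrsim\alpha^{1/3}$ on every instance.

So $n/2$ overlapping pairs give the exponent $1/3$, whereas $n/2$ disjoint pairs give $2/5$. The policy in this theorem uses exhaustive search, and we make no claim about its running time.

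## 4 Related work

**Local policies.** The closest work is that of Zahavy et al. (2018; 2020), which treats $r=1$. From it we take the model, the reduction in Lemma 1, the random first move, and the idea of hiding a cluster behind long edges. Theorem 2 and the impossibility half of Theorem 6 are direct extensions of their hidden-clique instances. We know of no earlier analysis of stochastic local policies for $r\ge2$.

**Planning and exploration.** Blum et al. (2007) approximate RD-TSP when the whole metric is known. In online graph exploration the graph is revealed during the walk, but the objective is the length of a tour through all vertices (see Baligács et al., 2026). The discounted graph search of Griesbach et al. (2026) discounts repeated edge traversals, which is a different objective from ours.

**Techniques.** Detecting concentrated mass through collisions is standard in distribution testing (Goldreich and Ron, 2000), as is hiding it by imitating collision statistics (Raskhodnikova et al., 2009). Our marks, halls and closets adapt these ideas. Algorithm 1 combines the acceptance rule of Metropolis et al. (1953) with jumps at all scales, in the spirit of Kleinberg (2000). Its analysis uses the energy method for reversible chains (Doyle and Snell, 1984) and the choice of a radius at which balls grow slowly (Awerbuch, 1985).

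## 5 Conclusions

We determined how much a coarser reward decomposition can help a local policy. Deterministic policies gain a factor of order $r$. For stochastic policies, a second reward per option changes the optimal exponent from $1/2$ to $2/5$. Enlarging the groups further, up to size $n^{1/3}$, gains only a factor of about $r^{1/5}$, while the sub-tasks grow like $2^r$. Overlapping pairs use the same budget more effectively. The exact exponent for disjoint groups larger than $n^{1/3}$ remains open, as do the subpolynomial factors.

## A Impossibility for large groups

*Proof of Theorem 4.* Let $\sigma=\min\{n^{1/(J+1)},(n/r)^{J/(J+2)}\}\ge1$. Every room has a single site. Each reward independently chooses the vault with probability $\sigma/(4n)$, and otherwise chooses one of $2n$ closets uniformly. By (R3), $\mathbb E\,\mathrm{OPT}\ge\sigma/8$.

Fix the policy's random choices, and define $v$, $G$, $T$ and $j$ as in Step 2 of the proof of Theorem 3. At least $n$ closets are unused by $G\setminus T$, and each has probability at least $1/(4n)$. If $j\le J$, the same conditioning shows that $v$ is in the vault with probability at most
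$$\frac{(\sigma/4n)^j}{n\,(4n)^{-j}}=\frac{\sigma^j}n\le\frac1\sigma .$$
Some group has $J+1$ members in the vault with probability at most $nr^J(\sigma/n)^{J+1}\le1/\sigma$. So the policy starts in the vault with probability at most $2/\sigma$.

W.h.p. each closet holds $O(\log n)$ rewards and the vault holds $O(\sigma+\log n)$. By (R1), $\mathbb E\,\mathrm{ALG}=O(\log n)$. ∎

## B Overlapping sub-tasks

*Proof of Theorem 6, impossibility.* Let $\sigma=\alpha^{-1/3}\in[1,\sqrt n]$. Each reward independently lies in a single-site vault with probability $\sigma/n$, and is otherwise alone in its room. Then $\mathbb E\,\mathrm{OPT}\ge\sigma/2$.

Fix the policy's random choices, and let $v_0$ be its first move when all observed distances equal $\log n$. The policy starts in the vault only if $v_0$ is there, or both rewards of some pair inside a group are there. Conditional on any one of these events, the expected size of the vault is at most $\sigma+2\le3\sigma$. By (R1),
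$$\mathbb E\,\mathrm{ALG}\le2+\big(\sigma/n+\alpha\sigma^2\big)\cdot3\sigma\le8 .$$
So some instance has ratio at most $16/\sigma$. ∎

*Proof of Theorem 6, the policy.* Let $\rho=\alpha^{-1/3}\log^3n$. Independently, make each reward a *center* with probability $1/\rho^2$ and a *tester* with probability $\nu=C_1\log n/\rho$, for a large constant $C_1$. Add a pair for every two centers, and for every center and tester.

W.h.p. the number of pairs is $O(n/\rho^2+\log n)\cdot O(n\log n/\rho)$. This is at most $\alpha n^2$, because $\alpha^{1/3}n\le\alpha n^2$. If the budget would be exceeded, add no pairs. This changes the expected number of rewards visited by $O(n^{-4})$.

Given $X$ and $k\ge\rho$ as in Lemma 1, set $c=k/\rho$, $\theta=1/c$ and $q=\lceil c/\rho\rceil$. A *route* is a nonempty set $F\subseteq X$ of at most $q$ points on a path of length at most 1. Write $N(F)=\bigcup_{v\in F}B_X(v,2\theta)$, and call $F$ *heavy* if $N(F)$ contains at least $\nu q\rho/100$ testers. There are at most $n^q$ routes, and $\nu q\rho=C_1q\log n$. By Chernoff bounds, w.h.p. every route satisfies
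$$|N(F)|\ge q\rho/50\ \Longrightarrow\ F\text{ is heavy}\ \Longrightarrow\ |N(F)|\ge q\rho/200 .$$
Fix testers for which this holds.

From its initial observation, the policy can list all heavy routes that consist of centers. If there are none, it takes any reward of $X$. Otherwise it picks one, $F$, and tosses a coin.

- On heads, it follows $F$ and makes round trips from its points until it has collected $\min\{\lceil c\rceil,|N(F)|\}\ge c/200$ rewards. This has length at most $1+4\theta\lceil c\rceil\le9$.
- On tails, it runs Walk$(X,\rho,\theta)$ from a point of $F$.

By Lemma 1, it remains to show that the policy visits $\gtrsim c$ rewards in expectation.

**Case $q\ge2$.** Cut the path through $P$ into $\lceil c\rceil\le2c$ pieces of length at most $\theta$. Split each piece into blocks of exactly $\lfloor\rho/4\rfloor$ points, discarding remainders. At most $k/2$ points are discarded, so there are at least $2c$ blocks.

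Each block independently contains a center with probability at least $1/(5\rho)$. The expected number of such blocks is at least $2c/(5\rho)\ge q/5$. By the Paley–Zygmund inequality, at least $q/10$ blocks contain a center with constant probability. One center from each of $\lceil q/10\rceil$ such blocks forms a route with $|N(F)|\ge q\rho/50$. So a heavy route of centers exists with constant probability, and heads collects $\Omega(c)$ rewards.

**Case $q=1$.** Routes are now single points. Let $W\subseteq X$ be the set of heavy points. If $|W|\ge\rho^2$, then $W$ contains a center with constant probability, and heads again collects $\Omega(c)$ rewards.

Otherwise, each $v\in W$ is the only center in $W$ with probability at least $\rho^{-2}(1-\rho^{-2})^{\rho^2}\ge1/(4\rho^2)$. By Lemma 2, at least $k/2$ points $w\in P$ are $(\rho/6,\theta)$-dense in $X$. For such a $w$, every $v$ with $p(v,w)>0$ has $|B_X(v,2\theta)|\ge\rho/6$, and so belongs to $W$. By Lemma 3, tails collects $w$ with probability at least
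$$\frac1{4\rho^2}\sum_vp(v,w)\gtrsim\frac1\rho .$$
Summing over these points $w$ gives $\gtrsim k/\rho=c$. ∎
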